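# The Statistical Query Dimension of the Heads Decides When a Shared Representation Helps Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Multitask representation learning (MRL) fits one shared backbone and one head per task. In a contextual bandit, a known backbone helps twice: it leaves fewer parameters to estimate, and it shows which actions are worth exploring. Existing analyses for general backbones recover only the first benefit. We determine, for every finite class of heads, how many tasks are needed to recover the second. The answer is given by a statistical query (SQ) dimension $S$ of the head class.

Consider $M$ tasks, $K$ actions, $T$ rounds and a backbone class of log-cardinality $L$. For $M\ge SL$, the part of the minimax regret per task that grows with $K$ is $\sqrt{KT}\,(SL/M)^{1/4}$, up to a factor set by the single-task problem with a known backbone. Fewer tasks leave the factor $\sqrt K$ in place. Consequently, for heads of polynomial description length, polynomially many tasks remove the dependence on $K$ and $L$, up to logarithms, if and only if $S$ is polynomial. The same bounds hold for transfer to a new task. The upper bound needs no task diversity and no structure on the backbones. The lower bound holds for all algorithms, so a quantity from computational learning theory acts here as a statistical barrier.

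## 1 Introduction

In supervised learning, the benefit of a shared representation hardly depends on the form of the heads. The complexity of the backbone is divided by the number of tasks, and each task pays for its own head (Baxter, 2000; Maurer et al., 2016).

Lu et al. (2022, 2025) carried this picture to bandits with an unknown nonlinear backbone and linear heads. For an $m$-dimensional representation, their regret bound per task is of order $\sqrt{dT(m+L/M)}$. Here $L$ is the metric entropy of the backbone class, and $d$ is the eluder dimension of the whole network. They asked by what mechanism MRL saves samples, and under what conditions it transfers.

Their bound divides $L$ by $M$ but leaves $d$ untouched. With finitely many actions, $K$ plays the role of $d$. This factor is the price of not knowing which actions are informative, and an agent that knows the backbone does not pay it. Can many tasks remove it?

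The difficulty is that a task which spreads its trials over $K$ actions may see too little signal to learn its own head. The only evidence about the backbone is then a weak correlation between rewards within each task. We show that the pairwise correlations of the heads decide whether this evidence can be pooled.

### 1.1 Our Contribution

**Matching bounds for every head class.** Let $k$ and $\ell$ be the exploration dimension and the log-cardinality of the heads (Section 3), so that a known backbone gives regret $\tilde O(\sqrt{k\ell T})$. Our algorithm has regret per task
$$\tilde O\Big(\sqrt{kS\ell T}+\sqrt{K\ell T}\,(SL/M)^{1/4}\Big).$$
For every head class, we construct a backbone class on which all algorithms suffer $\Omega\big(\sqrt{KT/k}\,\min\{1,(SL/M)^{1/4}\}\big)$ per task.

**A characterization.** For heads of polynomial description length, polynomially many tasks remove the cost of exploring with an unknown backbone exactly when $S$ is polynomial.

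**Nonlinear heads.** Generalized linear heads and ratios of linear forms reach the known-backbone rate, even when their linear span has exponential dimension. Parity heads have similar $k$ and $\ell$, and they realize every value of $S$ from $2$ to $2^m$.

**Transfer.** Both bounds hold for a new task drawn from the distribution of the source tasks, with no span or coverage condition.

**Technical contribution.** Each candidate backbone proposes where to explore. It is scored by the prediction error that a quadratic statistic detects there. A task never reads its own scores and passes them only to later tasks, which preserves the independence that the statistic needs.

## 2 Related Work

For linear backbones and linear heads, Yang et al. (2021, 2022) remove the ambient dimension from the per-task cost under distributional or diversity conditions. Duong et al. (2024, 2026) dispense with diversity on ellipsoidal action sets. Hu et al. (2021) allow arbitrary action sets and retain the ambient dimension. Lu et al. (2022, 2025), our starting point, allow general backbones. All of these works use linear heads. Kwon et al. (2022) learn finitely many latent bandit types on a fixed action set by moment matching. We know of no earlier regret bound for general heads that removes the exploration factor, and no characterization of when that is possible.

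The SQ dimension is due to Blum et al. (1994). Our version is a scale-free form of the strong SQ dimension (Szörényi, 2009; Feldman, 2012), with averaged correlations as in Feldman et al. (2017). Brennan et al. (2021) relate such dimensions to moments of likelihood ratios in order to compare restricted models of computation. A related calculation gives our unconditional lower bound.

The algorithm borrows four ideas:

- U-statistics can estimate signal energy before the signal can be learned (Kong and Valiant, 2018; Kong et al., 2020).
- Inverse gap weighting keeps near-optimal actions covered (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022).
- Exploration distributions can be obtained from a minimax argument (Foster et al., 2021; Zhang, 2022).
- Exponential weights can be run over backbones, one task at a time (Alquier et al., 2017; Duong et al., 2024).

## 3 Preliminaries

### 3.1 Notations

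$C$ denotes a universal constant that may change between lines, and $\tilde O$ hides powers of $\ln T$. For a finitely supported measure $\omega$, we write $\langle f,g\rangle_\omega=\int fg\,d\omega$ and $\|f\|_\omega^2=\langle f,f\rangle_\omega$.

### 3.2 Multitask Contextual Bandits

There are $K\ge2$ actions and a finite context set $\mathcal C$. No bound depends on $|\mathcal C|$. Let $\mathcal X=\mathcal C\times[K]$. Task $i\in[M]$ has a context distribution $\nu_i$ and a mean reward $f^{(i)}:\mathcal X\to[-1,1]$.

In each of $T$ rounds, every task draws a context independently. The agent picks one action per task and then observes rewards in $[-1,1]$ with independent noise. By randomized rounding we may assume that rewards are $\pm1$. The regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\sum_{i\le M}\Big(\max_a f^{(i)}(c_{t,i},a)-f^{(i)}(c_{t,i},a_{t,i})\Big).$$

The head class $\mathcal H$ is a finite set of at least two real functions on a set $\mathcal Z_0$. We allow the backbone to gate and shift the output of the head. A *code* is a triple $z=(\alpha,\alpha',z_0)\in\mathbb R^2\times\mathcal Z_0$, and
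$$h(z)=\alpha+\alpha'h(z_0).$$
To *multiply* or *shift* a code is to change $(\alpha,\alpha')$ so that all values $h(z)$ are multiplied or shifted by the same number.

A *backbone* maps $\mathcal X$ to codes. Plain composition is the case $\alpha=0$, $\alpha'=1$. For linear heads, the gate and shift amount to one extra coordinate.

### 3.3 Exploration Dimension and SQ Dimension

**Definition 1.** The *exploration dimension* $k$ is the supremum of $1/\max_{z\in A}\mathbb E_{h\sim\rho}h(z)^2$. It is taken over finite sets $A$ of codes and distributions $\rho$ on heads that satisfy $1\le\max_{z\in A}|h(z)|\le2$.

**Definition 2.** The *SQ dimension* $S$ is the supremum of $1/\mathbb E\langle h,h'\rangle_\omega^2$, where $h,h'\sim\rho$ are independent. It is taken over finitely supported measures $\omega$ on codes and distributions $\rho$ on heads that satisfy $1\le\|h\|_\omega\le2$.

Thus $k$ measures how well a good action can hide, as the eluder dimension does, while $S$ measures how many heads can be nearly orthogonal. Both are monotone in $\mathcal H$ and lie in $[1,|\mathcal H|]$.

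**Proposition 1.**

(a) *$k\le578S^2$.*

(b) *If the backbone is known, regret $\tilde O(\sqrt{kT\ln|\mathcal H|})$ per task is achievable.*

(c) *If $32\le k\le T$ and $K=|\mathcal H|$, there is a known backbone for which every algorithm has worst-case regret $\mathrm{Reg}(T)\ge M\sqrt{kT}/64$.*

The algorithm uses $S$ through the following notion.

**Definition 3.** Let $B,D\ge1$. A *$(B,D)$-detector* for a measure $\omega$ on codes is a vector-valued function $\psi$ such that $\Gamma=\int\psi\psi^\top d\omega$ satisfies $\|\Gamma\|_{\rm op}\le B$ and $\|\Gamma\|_F^2\le D$, and
$$\Big\|\int h\psi\,d\omega\Big\|^2\ge\|h\|_\omega^2-\frac1T\quad\text{for all }h\in\mathcal H\text{ with }\|h\|_\omega\le2.$$
The class is *$(B,D)$-detectable* if every finitely supported $\omega$ has such a detector.

**Proposition 2.**

(a) *Every class is $(B,B^2)$-detectable with $B=12\sqrt S\ln(3T)$.*

(b) *Suppose that a $d$-dimensional space of functions on codes contains, for each $h$, a function $v_h$ that equals $h$ up to a pointwise factor in $[1,\kappa]$. Then $\mathcal H$ is $(\kappa^2,\kappa^4d)$-detectable, $S\le\kappa^4d$ and $k\le\kappa^2d$.*

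## 4 Main Results for Contextual Bandits

### 4.1 Assumptions

**Assumption 1.1 (Shared Representation).** *The agent knows $\mathcal H$ and a finite class $\Phi$ of backbones. There are $\phi^\star\in\Phi$ and $h_1,\dots,h_M\in\mathcal H$ with $f^{(i)}=h_i\circ\phi^\star$.*

Put $L=\max\{1,\ln|\Phi|\}$ and $\ell=\ln(3|\mathcal H|MT)$.

**Assumption 1.2 (Number of Tasks).** $M\ge L$.

Let $\mathcal F_\phi$ be the set of functions $h\circ\phi$ that take values in $[-1,1]$. We discard any $\phi$ for which it is empty.

Parametric classes are handled by discretization. Changing all means by at most $(MT)^{-2}$ changes the law of the interaction by at most $(MT)^{-1}$ in total variation, and hence the regret by $O(1)$.

### 4.2 Algorithm Details

For $\sigma:\mathcal X\to[0,\infty)$, let $\|g\|_{\sigma,c}^2=\sum_a\sigma(c,a)g(c,a)^2$. Let $\|g\|_\sigma^2$ be its mean over the context distribution of the current task.

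Suppose that $\mathcal H$ is $(B,D)$-detectable. Put $D'=0$ if the $\nu_i$ are known, and $D'=D$ otherwise. Time is divided into epochs indexed by $n=2,4,8,\dots$, each made of three blocks of $n$ rounds. The parameters are
$$\beta=\sqrt{\frac{(D+B^2\ell^2)L}{M}},\quad \lambda=\sqrt{\frac{\beta}{Kn}},\quad \gamma=\sqrt{\frac{kn}{B\ell+D'}},\quad \eta=\frac{n\gamma\lambda L}{M\beta},\quad \bar k=3k\ln(16T).$$
Task $i$ enters each epoch with a policy $q_i$, which is uniform in the first epoch.

**Algorithm 1 (one epoch).**

*Fit block.* Each task plays $q_i$. Let $\mathrm{lik}_i(f)=\exp(-\frac14\sum(y-f(x))^2)$, where the sum is over its data in this block. Let $\Lambda_i(\phi)$ be the average of $\mathrm{lik}_i$ over $\mathcal F_\phi$. Starting from the uniform distribution $\pi_1$ on $\Phi$, set
$$\bar\Lambda_i=\sum_\phi\pi_i(\phi)\Lambda_i(\phi),\qquad \pi_{i+1}(\phi)=\pi_i(\phi)\,\frac{M+\Lambda_i(\phi)/\bar\Lambda_i}{M+1}.$$
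The *prior* of task $i$ draws $\phi\sim\pi_i$ and then a uniform $f\in\mathcal F_\phi$. Let $f_i^0$ be the posterior mean under $\mathrm{lik}_i$, and set
$$\mathcal G_{i,\phi}=\{f_i^0\}\cup\{f\in\mathcal F_\phi:\mathrm{lik}_i(f)\ge\bar\Lambda_i/n\}.$$

*Survey block.* Each task plays $q_i$ again and stores its data $(x_s,y_s)_{s\le n}$.

*Guided block.* In round $t$, perform the following steps for $i=1,\dots,M$. We drop the indices $t,i$.

1. **Predict.** Let $\mu(\phi)\propto\exp\big(\sum_{j<i}\mathrm{clip}(\eta J_{t,j}(\phi))\big)$, where clip truncates to $[-1,1]$. Let $\hat f_\phi$ be the average of $\mathcal G_{i,\phi}$ with weights proportional to $\exp(-\frac18\sum(y-f(x))^2)$, summed over this task's earlier guided rounds in the epoch. Put $\bar f=\sum_\phi\mu(\phi)\hat f_\phi$.

2. **Propose.** Put $b=\lambda/q+1/\gamma$, $u=1/(\gamma b)$ and $G(c,a)=\max_{a'}(\bar f-b)(c,a')-(\bar f-b)(c,a)$. For each $\phi$ choose $0\le\sigma_\phi\le u$ such that, at every context, $\sum_a\sigma_\phi(c,a)\le1$ and
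$$\sum_a\sigma_\phi(c,a)G(c,a)\le\frac{\bar k}{2\gamma},\tag{1}$$
$$(f-\bar f)(c,a)\le\tfrac12G(c,a)+b(c,a)+\frac{\bar k}{4\gamma}+\gamma\|f-\bar f\|^2_{\sigma_\phi,c}\quad\forall f\in\mathcal F_\phi,\ a\in[K].\tag{2}$$

3. **Play.** Put $\iota=1/(K+G/(16\lambda))$ and $\bar\sigma=\sum_\phi\mu(\phi)\sigma_\phi$. The policy $p$ equals $(\iota+\bar\sigma)/2$, with the remaining mass on an action where $G=0$. Play $p$, and put $\tau=\min\{p,u\}$.

4. **Score.** Let $\hat\nu$ be $\nu_i$ if it is known, and otherwise the empirical law of the survey contexts. Give each $x=(c,a)$ the mass $\hat\nu(c)\sigma_\phi(x)$ and the code $\phi(x)$ shifted by $-\bar f(x)$. Let $\psi$ be a detector for the resulting measure, viewed as a function of $x$ and set to zero off the support. With $Y_s=\frac{\sigma_\phi}{q}(x_s)\,(y_s-\bar f(x_s))\,\psi(x_s)$, set
$$Q_\phi=\frac1{n^2}\sum_{s\ne s'}\langle Y_s,Y_{s'}\rangle,\qquad P_\phi=\frac1n\sum_s\frac\tau q(x_s)\,(y_s-\bar f(x_s))\,(\hat f_\phi-\bar f)(x_s),$$
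and $J_{t,i}(\phi)=2Q_\phi+10BP_\phi$.

At the end of the epoch, $q_i$ becomes the average of the $n$ policies $p$ played by task $i$.

Lemma 2 shows that step 2 is feasible. The term $Q_\phi$ rewards a backbone for finding prediction error, and $P_\phi$ rewards it for improving the prediction. The scores of round $t$ use only earlier data, so the tasks can run concurrently. The algorithm enumerates $\Phi$ and is not computationally efficient.

### 4.3 Regret Bound

**Theorem 1.1.** *Under Assumptions 1.1 and 1.2, if $\mathcal H$ is $(B,D)$-detectable, Algorithm 1 satisfies*
$$\frac{\mathrm{Reg}(T)}M=\tilde O\bigg(\sqrt{k(B\ell+D')T}+\sqrt{KT}\Big(\frac{(D+B^2\ell^2)L}{M}\Big)^{1/4}\bigg).$$
*In particular, for every head class and unknown context distributions,*
$$\frac{\mathrm{Reg}(T)}M=\tilde O\Big(\sqrt{kS\ell T}+\sqrt{K\ell T}\,(SL/M)^{1/4}\Big).$$

Once $M\ge K^2SL$, the first term dominates. It depends on $K$ and $\Phi$ only through $\ln M$.

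### 4.4 Lower Bound

**Theorem 1.2.** *There is a universal constant $C$ such that the following holds for every head class. Let $K\ge Ck$ and $T\ge4kK$, and let the integer $N$ satisfy $5\ln(MKT)\le L=\ln N\le M$. There are a context distribution and a class of $N$ backbones such that every algorithm, even one that knows the distribution, has on some instance*
$$\frac{\mathrm{Reg}(T)}M\ge\frac1C\sqrt{\frac{KT}k}\,\min\Big\{1,\Big(\frac{SL}M\Big)^{1/4}\Big\}.$$

For $M\ge SL$, the terms involving $K$ in the two theorems differ by a factor $\tilde O(\sqrt{k\ell})$. The dependence on $K$, $T$, $M$, $L$ and $S$ therefore matches for each head class separately.

Let $(\mathcal H_m)_{m\ge1}$ be head classes with $\ln|\mathcal H_m|$ polynomially bounded in $m$. Call the family *task-efficient* if there is a polynomial $P$ with the following property. For all $m,K,T,\Phi$ and all $M\ge P(m+K+T+L)$, some algorithm achieves
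$$\mathrm{Reg}(T)/M\le P\big(m+\ln(MKT)\big)\sqrt T$$
on every instance.

**Theorem 1.3.** *The family is task-efficient if and only if the SQ dimension of $\mathcal H_m$ is polynomially bounded in $m$.*

### 4.5 Mechanism and Examples

The rate has a short informal explanation. Suppose that one hidden action per context carries a signal $\Delta h(z)$. A task tries that action about $T/K$ times. Against pure noise, the second moment of its likelihood ratio is about
$$\mathbb E\exp\Big(\frac{T\Delta^2}K\langle h,h'\rangle\Big)\approx1+\frac{(T\Delta^2/K)^2}{S}.$$
The linear term vanishes because the head is unknown and centered. The backbone stays hidden until $M(T\Delta^2/K)^2/S\approx L$. Solving for $\Delta$ gives the regret $T\Delta\approx\sqrt{KT}(SL/M)^{1/4}$.

**Generalized linear heads.** Let $h(z_0)=\varsigma(\langle w,z_0\rangle)$ on $\mathbb R^m$, where $\varsigma$ has slopes in $[1/\kappa,1]$. Proposition 2(b) applies with $d=m+1$. Take $v_h=\alpha'(\langle w,z_0\rangle-\varsigma^{-1}(-\alpha/\alpha'))$ when $\alpha'\ne0$, and $v_h=\alpha$ otherwise. For constant $\kappa$ and $\ell=O(m\ln(MT))$, the regret per task is $m\sqrt T$ up to logarithms once $M\ge K^2L$.

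Linear dimension cannot explain this. For $\varsigma(t)=\frac12t+\frac18\cos\pi t$ and $w,z_0\in\{0,1\}^m$, the heads span at least $2^m-m$ dimensions.

**Ratio heads.** Let $h(z_0)=\langle w,z_0\rangle/\langle w',z_0\rangle$, with denominators in $[1,\kappa]$. The same conclusion holds, using $v_h=\alpha\langle w',z_0\rangle+\alpha'\langle w,z_0\rangle$ and $d=2m$.

**Parity heads.** Let $h_w(z_0)=(-1)^{\langle w,z_0\rangle}$ on $\{0,1\}^m$, for $w$ in any set $W\subseteq\{0,1\}^m$ with $|W|\ge2$. Then $S=|W|$ and $k\le4m+2$ (Appendix D). With known context distributions, the $(1,|W|)$-detector gives the known-backbone rate after $K^2L|W|$ tasks. For large $K$ and $T$, Theorem 1.2 shows that this number is necessary up to logarithms and a polynomial in $m$. One-hidden-layer ReLU networks of width $O(m)$ compute all parities, so head classes containing them are not task-efficient.

**Fixed action sets.** If there is a single context, the algorithm meets only measures with at most $K$ atoms. An orthonormal basis is then a $(1,K)$-detector, so every head class reaches the known-backbone rate after $K^3L$ tasks. The SQ barrier arises when contexts do not repeat.

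## 5 Knowledge Transfer Ability

### 5.1 Assumptions

**Assumption 2.1 (Task Distribution).** *The $M$ source tasks and the target task share $\phi^\star$ and the horizon $T$. Their pairs $(h_i,\nu_i)$ are drawn independently from one unknown distribution.*

This replaces the span and coverage conditions of Lu et al. (2025). It allows source heads that reveal only part of the backbone.

### 5.2 Results

**Theorem 2.** *Under Assumptions 1.1, 1.2 and 2.1, there is a transfer method whose expected regret on the target task obeys the per-task bounds of Theorem 1.1. Conversely, under the conditions of Theorem 1.2, every transfer method has an instance on which its expected target regret obeys the per-task lower bound of that theorem. This holds however the method plays the source tasks.*

## 6 Conclusion

A shared representation amortizes estimation for any heads. It amortizes exploration with polynomially many tasks exactly when the heads have polynomial SQ dimension. Linear heads belong to this family, together with many nonlinear ones.

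Our results concern stochastic contexts, finitely many actions and worst-case backbone classes. We do not claim that the $K$-free term in Theorem 1.1 is sharp in $S$, and a factor $\tilde O(\sqrt{k\ell})$ separates the other term from the lower bound. Closing these gaps, and treating adversarial contexts and MDPs, remain open.

## A Bandit Regret Bound Analysis

### A.1 Main Proof Sketch

Lemmas 1–3 bound the regret of one round by the prediction error on the actions that $\phi^\star$ proposes. Lemmas 4–6 show that the scores control this error, summed over tasks, by the error of $\hat f_{\phi^\star}$ on the actions actually played. The latter is a regression error over the head class alone. An induction over epochs then keeps the optimal actions covered by the surveys.

We assume $k\le T$, since the theorem is trivial otherwise. We let the last epoch run to completion, which only adds regret. Then $n\le3T$ and $\gamma\le2T$ in every epoch.

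Write $e=f^{(i)}-\bar f$ and $w=1/(\gamma\lambda)$. Note that $u\le\min\{1,wq\}$ and $\bar\sigma\le2\tau$.

We use one standard fact (Cesa-Bianchi and Lugosi, 2006, Section 3.3). For predictions and outcomes in $[-1,1]$, the exponentially weighted average with rate $1/8$ over a finite set $\mathcal G$ has cumulative square loss at most $8\ln|\mathcal G|$ above that of any member of $\mathcal G$.

### A.2 Detailed Proof

**Lemma 1.** *Let $\rho$ be a measure on $\mathcal H$ of mass at most one, and let $A$ be a finite set of codes. Put $v(z)=\sum_h\rho(h)h(z)^2$ and $r_h=\max_{z\in A}h(z)^2/v(z)$, ignoring codes with $v(z)=0$. Then $\rho(r_h\ge s)\le4k/(3s)$ for all $s>0$.*

*Proof.* Let $\rho_j$ be the mass of $\{4^js\le r_h<4^{j+1}s\}$. If $\rho_j>0$, condition on this set and multiply each code by $(4^js\,v(z))^{-1/2}$. The result is admissible in Definition 1, with second moments at most $1/(4^js\rho_j)$. Hence $\rho_j\le k/(4^js)$. Sum over $j\ge0$. ∎

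**Lemma 2.** *Step 2 is feasible.*

*Proof.* Fix $\phi$ and a context, and write $e_f=f-\bar f$. Let $\sigma$ range over vectors with $0\le\sigma\le u$ and $\sum_a\sigma(a)\le1$. Let $\xi$ range over measures on $\mathcal F_\phi\times[K]$ of mass at most one. Consider the bi-affine payoff
$$\tfrac12\sum_a\sigma(a)G(a)+\sum_{f,a}\xi(f,a)\Big[e_f(a)-\tfrac12G(a)-b(a)-\gamma\|e_f\|_{\sigma,c}^2\Big].$$
It suffices to find $\sigma$ that keeps the payoff at most $\bar k/(4\gamma)$ for all $\xi$. Indeed, $\xi=0$ then gives (1), and point masses give (2). By the minimax theorem, $\sigma$ may depend on $\xi$.

Let $\rho$ and $\xi_2$ be the marginals of $\xi$, and choose $\sigma=\min\{\xi_2,u\}$. The terms involving $G$ then have a nonpositive sum. With $v(a)=\sum_f\rho(f)e_f(a)^2$, the last term contributes $-\gamma\sum_a\sigma(a)v(a)$.

If $\sigma(a)=u(a)$, we use $e_f(a)-b(a)\le e_f(a)^2/(4b(a))$ to get
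$$\sum_f\xi(f,a)\big(e_f(a)-b(a)\big)\le\tfrac\gamma4\sigma(a)v(a).$$
Otherwise $\sigma(a)=\xi_2(a)$. With $r_f=\max_ae_f(a)^2/v(a)$, the AM–GM inequality and $e_f\le2$ give
$$e_f(a)\le\gamma v(a)+\frac{\min\{r_f,8\gamma\}}{4\gamma}$$
for every $f$ in the support of $\rho$.

The payoff is therefore at most $\frac1{4\gamma}\sum_f\rho(f)\min\{r_f,8\gamma\}$. The values $e_f(a)$ are values of heads on shifted codes. Integrating Lemma 1 bounds the last sum by $1+\frac43k\ln(16T)\le\bar k$. ∎

**Lemma 3.** *Let $a^\star$ be an optimal action at context $c$, and let $\mathrm{reg}(c)$ be the regret of $p$ there. Then*
$$\mathrm{reg}(c)+\tfrac12G(c,a^\star)\le\frac{2\lambda}{q(c,a^\star)}+8K\lambda+\frac{3\bar k}\gamma+\gamma\big(\|e\|^2_{\sigma_{\phi^\star},c}+\|e\|^2_{\tau,c}\big).$$

*Proof.* At a fixed context, $f^{(i)}=e+b-G$ up to an additive constant. Hence
$$\mathrm{reg}(c)=(e+b-G)(a^\star)+\sum_ap(a)G(a)+\sum_ap(a)\big(-e(a)-b(a)\big).$$
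The definition of $\iota$ and (1) bound the first sum by $8K\lambda+\bar k/(4\gamma)$. Since $-e-b\le\gamma ue^2/4$ and $pu\le\tau$, the second sum is at most $\frac\gamma4\|e\|_{\tau,c}^2$. Bound $e(a^\star)$ by (2), and substitute $b=\lambda/q+1/\gamma$. ∎

Fix an epoch. Let $\mathcal P_i$ consist of all earlier epochs together with the whole current epoch of tasks $j<i$. These tasks never use data from task $i$. So, given $\mathcal P_i$, the fit and survey blocks of task $i$ are independent i.i.d. samples. Both $\pi_i$ and all the weights $\mu_{t,i}$ are determined by $\mathcal P_i$.

**Lemma 4.** *Let $R_{i,\phi}=n\max_{f\in\mathcal G_{i,\phi}}\|f-f^{(i)}\|_q^2$. There are nonnegative random variables $\zeta_i$ and $U_{i,\phi}$ such that*
$$R_{i,\phi}\le16(\zeta_i+U_{i,\phi}),\qquad\sum_i\zeta_i\le L+1,\qquad\mathbb E[U_{i,\phi}^2\mid\mathcal P_i]\le C\ell^2.$$
*Moreover, $f^{(i)}\in\mathcal G_{i,\phi^\star}$ with probability at least $1-1/n$.*

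*Proof.* Put $\zeta_i=\ln\big(1+\Lambda_i(\phi^\star)/(M\bar\Lambda_i)\big)$. Then
$$1\ge\pi_{M+1}(\phi^\star)\ge e^{-L}(1+1/M)^{-M}e^{\sum_i\zeta_i},$$
which bounds the sum. Also $\mathrm{lik}_i(f^{(i)})\le|\mathcal H|\Lambda_i(\phi^\star)\le|\mathcal H|Me^{\zeta_i}\bar\Lambda_i$.

Fix $f$ and let $g=f-f^{(i)}$. By Hoeffding's lemma, an observation at $x$ multiplies $\mathrm{lik}_i(f)/\mathrm{lik}_i(f^{(i)})$ by a factor of mean at most $e^{-g(x)^2/8}\le1-g(x)^2/16$. Thus
$$Z(f)=\frac{\mathrm{lik}_i(f)}{\mathrm{lik}_i(f^{(i)})}\,e^{n\|f-f^{(i)}\|_q^2/16}$$
has conditional mean at most one. In particular, so does $\bar\Lambda_i/\mathrm{lik}_i(f^{(i)})$. Markov's inequality gives the last claim.

Apply the threshold defining $\mathcal G_{i,\phi}$ to its members in $\mathcal F_\phi$, and Jensen's inequality to $f_i^0$. This gives
$$e^{R_{i,\phi}/16-\zeta_i}\le|\mathcal H|M\Big(n\sum_{f\in\mathcal F_\phi}Z(f)+\mathbb E_{f\sim\text{prior}}Z(f)\Big).$$
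The right side has conditional mean at most $e^{2\ell}$. Take $U_{i,\phi}=(R_{i,\phi}/16-\zeta_i)_+$. Its exponential moment is at most $1+e^{2\ell}$, which bounds its second moment by $C\ell^2$. ∎

The predictions and proposals of a task do not depend on its own survey data. Let $\mathbb E'$ denote expectation over that data, holding fixed $\mathcal P_i$, the task's fit block and its earlier guided rounds. Put $\bar R=\sum_\phi\mu(\phi)R_{i,\phi}$ and $e^\star=f^{(i)}-\hat f_{\phi^\star}$.

**Lemma 5.** *In each guided round of each task,*
$$\mathbb E'\Big[J(\phi^\star)-\sum_\phi\mu(\phi)J(\phi)\Big]\ge\|e\|^2_{\sigma_{\phi^\star}}+\|e\|_\tau^2-5B\|e^\star\|_p^2-\frac{4D'+6}n,\tag{3}$$
$$\big(\mathbb E'J(\phi)^2\big)^{1/2}\le\frac{Cw}n\Big(\sqrt D+B(1+R_{i,\phi}+\bar R)\Big)\quad\text{for all }\phi.\tag{4}$$

*Proof.* Fix $\phi$. If $\nu_i$ is unknown, first condition on the survey contexts. In either case $\psi$ is now fixed and the $Y_s$ are independent. Put
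$$\mathbf m_s=\mathbb EY_s,\quad\mathbf m=\frac1n\sum_s\mathbf m_s,\quad W_s=\mathbb EY_sY_s^\top,\quad W=\sum_sW_s,\quad\mathcal E=\sum_c\hat\nu(c)\|e\|^2_{\sigma_\phi,c}.$$
Then $\mathbf m=\sum_{c,a}\hat\nu(c)(\sigma_\phi e\psi)(c,a)$ and $W\preceq4nw\Gamma$. We have $\|\mathbf m\|^2\le B\mathcal E$ for every $\phi$. For $\phi=\phi^\star$, the detector also gives $\|\mathbf m\|^2\ge\mathcal E-1/T$.

*Mean of $Q_\phi$.* The mean is $\|\mathbf m\|^2-n^{-2}\sum_s\|\mathbf m_s\|^2$. If $\nu_i$ is known, this equals $(1-1/n)\|\mathbf m\|^2$.

Otherwise, let $\Gamma_s=\sum_a(\sigma_\phi\psi\psi^\top)(c_s,a)$ and $\mathcal E_s=\|e\|^2_{\sigma_\phi,c_s}\le4$. Then $\|\mathbf m_s\|^2\le\|\Gamma_s\|_{\rm op}\mathcal E_s$. The $\Gamma_s$ are positive semidefinite with sum $n\Gamma$, so $\|\Gamma_s\|_{\rm op}\le nB$ and $\sum_s\|\Gamma_s\|_F^2\le n^2D$. The subtracted term is therefore at most $B\mathcal E$. By Cauchy–Schwarz it is also at most $2\sqrt{D\mathcal E/n}\le\mathcal E/2+2D/n$.

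In both cases the mean has absolute value at most $B\mathcal E$. Averaging over the contexts,
$$\mathbb E'Q_\phi\le B\|e\|^2_{\sigma_\phi},\qquad\mathbb E'Q_{\phi^\star}\ge\tfrac12\|e\|^2_{\sigma_{\phi^\star}}-\frac{2D'}n-\frac1T.$$

Next, $\sum_\phi\mu(\phi)P_\phi=0$, and
$$\mathbb E'P_{\phi^\star}=\langle e,e-e^\star\rangle_\tau\ge\tfrac12\big(\|e\|_\tau^2-\|e^\star\|_\tau^2\big).$$
Together with $\bar\sigma\le2\tau$, $\tau\le p$ and $n\le3T$, these bounds give (3).

*Second moments.* Return to the conditioning above, and put $Z_s=Y_s-\mathbf m_s$. Centered, $n^2Q_\phi$ is the sum of the uncorrelated terms $2\sum_s\langle Z_s,n\mathbf m-\mathbf m_s\rangle$ and $\sum_{s\ne s'}\langle Z_s,Z_{s'}\rangle$. Both $\mathrm{Cov}(Y_s)$ and $\mathbf m_s\mathbf m_s^\top$ are dominated by $W_s$. Hence
$$\mathrm{Var}(n^2Q_\phi)\le8n^2\mathbf m^\top W\mathbf m+8\sum_s\mathrm{tr}\,W_s^2+2\sum_{s\ne s'}\mathrm{tr}\,W_sW_{s'}\le8n^2\mathbf m^\top W\mathbf m+8\|W\|_F^2.$$
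So $\mathrm{Var}(Q_\phi)\le32wB^2\mathcal E/n+128w^2D/n^2$.

Now $\mathcal E\le w\hat R/n$, where $\hat R=n\sum_c\hat\nu(c)\|e\|^2_{q,c}$. By convexity, $\mathbb E'\hat R=n\|e\|_q^2\le\bar R$. The quantity $\hat R$ is either constant or a sum of independent terms in $[0,4]$, so $\mathbb E'\hat R^2\le\bar R^2+4\bar R$. Therefore
$$\mathbb E'Q_\phi^2\le C(w/n)^2\big(D+B^2(1+\bar R)^2\big).$$

Finally, $\tau\le wq$ gives
$$\mathbb E'P_\phi^2\le w^2\|\hat f_\phi-\bar f\|_q^2\big(\|e\|_q^2+4/n\big),$$
and $n\|\hat f_\phi-\bar f\|_q^2\le2(R_{i,\phi}+\bar R)$. This proves (4). ∎

**Lemma 6.** *In each guided round,*
$$\mathbb E\sum_i\Big[J_{t,i}(\phi^\star)-\sum_\phi\mu_{t,i}(\phi)J_{t,i}(\phi)\Big]\le\frac{CMK\lambda}\gamma.$$

*Proof.* Drop $t$, and write $\mu_i(\cdot)$ for an average over $\phi\sim\mu_i$. Let $g_i=\mathrm{clip}(\eta J_i)$. We have $\ln\mu_i(e^{g_i})\le\mu_i(g_i)+\mu_i(g_i^2)$, and telescoping gives
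$$\sum_i\big[g_i(\phi^\star)-\mu_i(g_i)\big]\le L+\sum_i\mu_i(g_i^2).$$
Both $|x-\mathrm{clip}(x)|$ and $\mathrm{clip}(x)^2$ are at most $\Upsilon(x)=\min\{|x|,x^2\}$. Hence
$$\eta\sum_i\big[J_i(\phi^\star)-\mu_i(J_i)\big]\le L+\sum_i\big[\Upsilon(\eta J_i(\phi^\star))+2\mu_i(\Upsilon(\eta J_i))\big].\tag{5}$$

If $(\mathbb EX^2)^{1/2}\le s+s'$ with $s,s'\ge0$, then $\mathbb E\Upsilon(X)\le\min\{s+s',(s+s')^2\}\le4s^2+2s'$. Put $\eta_0=\eta w/n=L/(M\beta)$. By (4) and Lemma 4, this applies under $\mathbb E'$ to $X=\eta J_i(\phi)$, with
$$s=C\eta_0\Big(\sqrt D+B\big(1+U_{i,\phi}+\mu_i(U_{i,\cdot})\big)\Big),\qquad s'=C\eta_0B\zeta_i.$$
Since $\mu_i$ is determined by $\mathcal P_i$, the expectation of the right side of (5) is at most
$$L+C\eta_0^2M(D+B^2\ell^2)+C\eta_0B(L+1).$$
We have $\eta_0^2M(D+B^2\ell^2)=L$ and $\eta_0B\le\sqrt{L/M}\le1$, so this is at most $CL$. Finally, $L/\eta=MK\lambda/\gamma$. ∎

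*Proof of Theorem 1.1.* On the event $f^{(i)}\in\mathcal G_{i,\phi^\star}$, which is decided before the guided block, the square-loss fact applies. Its complement has probability at most $1/n$. So, over one guided block,
$$\mathbb E\sum_t\|e^\star\|_p^2\le8\ln(|\mathcal H|+1)+4\le C\ell.$$

Let $V_n$ be the average over tasks of $\mathbb E[1/q_i(c,a^\star)]$ in epoch $n$. Let $\mathrm{reg}_n$ and $G_n$ be the expected values of $\mathrm{reg}(c)$ and $G(c,a^\star)$, averaged over tasks and guided rounds. Lemma 3, inequality (3) and Lemma 6 give
$$\mathrm{reg}_n+\tfrac12G_n\le2\lambda V_n+\varepsilon_n,\qquad\varepsilon_n=C\Big(K\lambda+\frac{\bar k}\gamma+\frac{\gamma(B\ell+D')}n\Big).$$
Both $\varepsilon_n$ and $\lambda$ are proportional to $n^{-1/2}$. Thus $\theta=\varepsilon_n/\lambda\ge K$ does not depend on $n$.

Since $1/p\le2K+G/(8\lambda)$, Jensen's inequality gives
$$V_{2n}\le2K+\frac{G_n}{8\lambda}\le2K+\frac{V_n}2+\frac\theta4.$$
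As $V_2=K$, induction yields $V_n\le5\theta$. Hence $\mathrm{reg}_n\le11\varepsilon_n$.

The first two blocks of the next epoch play averages of the guided policies, so their average regret is also $\mathrm{reg}_n$. Summing over epochs,
$$\frac{\mathrm{Reg}(T)}M\le8+55\sum_nn\varepsilon_n=\tilde O\Big(\sqrt{KT\beta}+\sqrt{k(B\ell+D')T}\Big).$$
This is the first claim. The second follows from Proposition 2(a). ∎

## B Lower Bound

We first turn the definition of $S$ into a centered, bounded family of signals.

**Lemma 7.** *There are a finitely supported distribution $\omega$ on codes and a distribution $\rho$ on heads such that, on their supports,*
$$\mathbb E_{h\sim\rho}h(z)=0,\qquad|h(z)|\le7\sqrt k,\qquad\|h\|_\omega\le3.$$
*Moreover, $\frac12\le\mathbb E\|h\|_\omega^2\le4$ and $\mathbb E\langle h,h'\rangle_\omega^2\le32/S$.*

*Proof.* If $S<32$, take two distinct heads with equal weights and one code on which they equal $1$ and $-1$.

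Otherwise, take an admissible pair in Definition 2 with $\mathbb E\langle h,h'\rangle_\omega^2\le2/S$. Let $v(z)=\mathbb E_\rho h(z)^2$ and $\bar v=\int v\,d\omega\in[1,4]$. Discard codes with $v(z)=0$. Multiply each other code by $\sqrt{\bar v/v(z)}$ and its mass by $v(z)/\bar v$. This preserves inner products, makes $\omega$ a probability measure, and makes $v\equiv\bar v$.

By Lemma 1, the heads with $\max_zh(z)^2\le12k$ have mass at least $1/2$. Condition on them. Now $\mathbb E\langle h,h'\rangle^2\le8/S$, so the mean $\bar h$ satisfies $\|\bar h\|^2=\mathbb E\langle h,h'\rangle\le1/2$.

Shift each code by $-\bar h(z)$. The covariance operator is dominated by the second-moment operator, so $\mathbb E\langle h,h'\rangle^2$ does not increase. The remaining bounds follow from $\|\bar h\|^2\le1/2$ and $2\sqrt{12}<7$. ∎

In particular,
$$\mathbb E\,h(z)_+=\tfrac12\mathbb E|h(z)|\ge\frac{\mathbb Eh(z)^2}{14\sqrt k}\ge\frac1{28\sqrt k}.\tag{6}$$

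**The instance.** Put $\delta=\frac1{16}\min\{1,\sqrt{SL/M}\}$ and $\Delta=\sqrt{\delta K/T}$. Since $T\ge4kK$, we have $7\sqrt k\,\Delta\le1$.

A context is a pair $(z,\xi)$, where $z\sim\omega$ and $\xi$ is independent and uniform on $[K]^N$. Backbone $j\in[N]$ maps action $\xi_j$ to the code $z$ multiplied by $\Delta$. It maps every other action to the zero code.

The true index $j^\star$ is uniform, the heads are drawn independently from $\rho$, and rewards are $\pm1$. A pull is a *hit* if its action is $\xi_{j^\star}$.

**Lemma 8.** *Consider $2M$ such tasks, with $n_0=2MT$ pulls made in a fixed order. Every algorithm makes at most $4n_0/K$ hits in expectation, even if it sees all contexts in advance.*

*Proof.* We may assume that the algorithm is deterministic. Let $I_s$ indicate a hit at pull $s$. We compare three laws:

- $\mathbb P$ is the true law.
- Under $\mathbb P_0$, the rewards are independent uniform signs.
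- Under $\mathbb Q$, the sequences $z$ and $y$ are as under $\mathbb P_0$, while the $I_s$ are i.i.d. Bernoulli$(1/K)$ and independent of them.

First, every event $E$ determined by $(z,y,I)$ satisfies
$$\mathbb P_0(E)\le2\mathbb Q(E)+\frac{n_0\ln K}N.\tag{7}$$
To see this, condition on $(z,y)$. For a fixed action sequence $\mathbf a$, let $X_{\mathbf a}$ count the indices $j$ for which $E$ would occur if $j^\star=j$. It is binomial with parameters $N$ and $\mathbb Q(E\mid z,y)$. Therefore
$$\mathbb E\max_{\mathbf a}X_{\mathbf a}\le\ln\sum_{\mathbf a}\mathbb Ee^{X_{\mathbf a}}\le n_0\ln K+2N\,\mathbb Q(E\mid z,y).$$
Under $\mathbb P_0$, the index $j^\star$ is independent of the contexts, rewards and actions. Dividing by $N$ gives (7).

Let $i(s)$ be the task of pull $s$. The likelihood ratio of $\mathbb P$ to $\mathbb P_0$ for $j^\star$, the contexts and the first $s$ rewards is
$$\mathcal L_s=\mathbb E_{h_1,\dots,h_{2M}\sim\rho}\prod_{s'\le s}\big(1+y_{s'}I_{s'}\Delta h_{i(s')}(z_{s'})\big).$$
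It satisfies $\mathcal L_s\le2\mathcal L_{s-1}$, and it is a martingale under $\mathbb Q$.

We have $|\delta\langle h,h'\rangle|\le1$ and $\mathbb E\langle h,h'\rangle=0$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_{\mathbb Q}\mathcal L_{n_0}^2=\Big[\mathbb E\Big(1+\frac{\Delta^2\langle h,h'\rangle}K\Big)^T\Big]^{2M}\le\big[\mathbb Ee^{\delta\langle h,h'\rangle}\big]^{2M}\le e^{64M\delta^2/S}\le N^{1/4}.$$

Let $E_1=\{\max_s\mathcal L_s>\sqrt N\}$ and $E_2=\{\sum_sI_s>2n_0/K+L\}$. Doob's inequality gives $\mathbb Q(E_1)\le N^{-3/4}$, and Chernoff's bound gives $\mathbb Q(E_2)\le1/N$.

Stopping at the first crossing of $\sqrt N$ shows that $\mathbb P(E_1)\le2\sqrt N\,\mathbb P_0(E_1)$. Also $\mathbb P(E_2\setminus E_1)\le\sqrt N\,\mathbb P_0(E_2)$. Since $N\ge(MKT)^5\ge(n_0K)^4$, inequality (7) yields
$$\mathbb P(E_1\cup E_2)\le4N^{-1/4}+\frac{2+3n_0\ln K}{\sqrt N}\le\frac9{n_0K}.$$
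The expected number of hits is thus at most $2n_0/K+L+9/K$. This is at most $4n_0/K$, because $L\le M\le n_0/K$ and $n_0\ge9$. ∎

*Proof of Theorem 1.2.* Add $M$ tasks that are played arbitrarily and ignored. By Lemma 8, the original $M$ tasks contain at most $8MT/K$ hits in expectation.

The best action at pull $s$ has mean $\Delta h(z_s)_+$, and the chosen action has mean $\Delta I_sh(z_s)$. By (6) and Cauchy–Schwarz, the regret averaged over instances is at least
$$\frac{MT\Delta}{28\sqrt k}-\Delta\sqrt{\frac{8MT}K}\,\sqrt{4MT}\ge\frac{MT\Delta}{56\sqrt k}\tag{8}$$
when $K\ge336^2k$. Substituting $\Delta=\sqrt{\delta K/T}$ proves the theorem. ∎

*Proof of Theorem 1.3.* Suppose that $S$ is polynomially bounded. For $M\ge K^2SL$, Theorem 1.1 gives regret $\tilde O(\sqrt{kS\ell T})$ per task. Since $k\le578S^2$, the family is task-efficient.

Conversely, suppose that the family is task-efficient. We may take $P(x)=x^a$ for an integer $a\ge1$.

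First apply Proposition 1(c) with $|\Phi|=1$, $K=T=|\mathcal H_m|$ and the least allowed $M$. Since $\ln(MKT)$ is polynomially bounded in $m$, so is $k$.

Now take $K=m^{a'}$ for a large integer constant $a'$, and set $T=K^2$, $M=K^{3a}$ and $N=(MKT)^5$. For large $m$, we have $M\ge P(m+K+T+L)$ and the conditions of Theorem 1.2 hold. If $S\ge M$, that theorem forces regret $\sqrt{KT/k}/C$ per task. When $a'$ and then $m$ are large enough, this exceeds $P(m+\ln(MKT))\sqrt T$, a contradiction. Hence $S<m^{3aa'}$ for all large $m$. ∎

## C Transfer Learning Analysis

*Proof of Theorem 2.* Run Algorithm 1 on the source tasks and keep the logs. Draw $I$ uniformly from $[M]$, and play the target as task $I$, using the logs of tasks $1,\dots,I-1$.

In Algorithm 1, task $i$ uses only data from tasks $j\le i$. Because tasks are i.i.d., the target's trajectory has the law of source task $I$. Its expected regret is therefore the expectation of $\mathrm{Reg}(T)/M$, and Theorem 1.1 applies.

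For the converse, use the instance of Appendix B with task distribution $\rho$. After the $M$ source tasks, run the transfer method separately on $M$ independent targets. This is an algorithm for $2M$ tasks, so Lemma 8 bounds the expected hits on the targets by $8MT/K$. Their total regret is at least (8), and all targets have the same expected regret. Some value of $j^\star$ attains this average. ∎

## D Properties of the Dimensions

*Proof of Proposition 1(a).* Take an admissible pair in Definition 1 whose second moments are at most $2/k$. Let $n=\lfloor\sqrt{k/2}\rfloor$. If $n=0$ there is nothing to prove.

Draw $h_1,\dots,h_n$ independently from $\rho$. For each $j$, choose a code in $A$ with $|h_j(z)|\ge1$. Multiply it by a number in $[-1,1]$ to obtain $z_j$ with $h_j(z_j)=1$. The matrix $U=(h_j(z_l))_{j,l}$ satisfies $\mathbb E\|U-I\|_F^2\le2n^2/k\le1$.

Fix an outcome with $\|U-I\|_F\le1$. The rows of $U$ have norms in $[1,\sqrt2]$, and $\|UU^\top\|_F^2\le16n$. The counting measure on the $z_j$ and the uniform law on the $h_j$ show that $S\ge n/16$. Hence $\sqrt{k/2}\le17S$. ∎

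*Proof of Proposition 1(b).* Assume $k\le T$. Run steps 2 and 3 of the guided block in every round, with $\Phi=\{\phi^\star\}$, $\lambda=0$ and $\iota=0$. Let $\bar f$ be the exponentially weighted average of $\mathcal F_{\phi^\star}$. Lemmas 2 and 3 remain valid.

Since $\sigma_{\phi^\star}\le2p$ and $\tau\le p$, the regret is at most $3\bar kT/\gamma+24\gamma\ln|\mathcal H|$. Choose $\gamma=\sqrt{kT/\ln|\mathcal H|}\le2T$. ∎

*Proof of Proposition 1(c).* Take an admissible pair whose second moments are at most $2/k$. For each head in the support of $\rho$, keep one code, with its sign chosen so that $h(z)\ge1$. Use a single context whose actions are these codes multiplied by $\Delta=\frac1{32}\sqrt{k/T}$, repeating actions if necessary. Draw the heads independently from $\rho$.

Fix one task, and regard the others as internal randomness of the algorithm. Compare its interaction with the one in which its rewards are uniform signs. The KL divergence from the latter to the former, averaged over $h$, is at most $2T\Delta^2/k=1/512$. By Pinsker's inequality, the average total variation distance is at most $1/32$.

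The time average of $h$ on the chosen codes lies in $[-2,2]$. Its expectation is therefore at most $\sqrt{2/k}+4/32<1/2$. The best code has value at least $1$, so the regret of the task is at least $T\Delta/2$. ∎

*Proof of Proposition 2(a).* Work in $L^2(\omega)$. For each $r=2^{-j}$ with $0\le j\le\lceil\frac12\log_2T\rceil$, consider the heads with $r\le\|h\|\le2r$, if there are any. Let $\Sigma_r$ have minimal Frobenius norm in the convex hull of their operators $r^{-2}h\otimes h$.

Definition 2, applied to $\omega/r^2$, gives $\|\Sigma_r\|_F^2\ge1/S$. Minimality gives $\langle h,\Sigma_rh\rangle\ge r^2\|\Sigma_r\|_F^2$ for each of these heads. Thus $A_r=4\Sigma_r/\|\Sigma_r\|_F^2$ satisfies $\langle h,A_rh\rangle\ge\|h\|^2$ for them, and $\|A_r\|_F\le4\sqrt S$.

The sum $A=\sum_rA_r$ is positive semidefinite, with $\|A\|_F\le12\sqrt S\ln(3T)$. Write $A=\sum_j\psi_j\otimes\psi_j$. Then $\Gamma$ and $A$ have the same nonzero eigenvalues, and $\|\int h\psi\,d\omega\|^2=\langle h,Ah\rangle$. Heads with $\|h\|^2\le1/T$ satisfy the required inequality trivially. ∎

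*Proof of Proposition 2(b).* Let $\Pi$ be the projection onto the given space in $L^2(\omega)$. Since $\langle h,v_h\rangle\ge\|h\|^2$ and $\|v_h\|\le\kappa\|h\|$, we have $\|\Pi h\|^2\ge\|h\|^2/\kappa^2$. So $\kappa$ times an orthonormal basis of the space is a $(\kappa^2,\kappa^4d)$-detector.

In Definition 2, the operator $\Sigma=\mathbb E\,h\otimes h$ has $\mathrm{tr}(\Pi\Sigma)\ge\kappa^{-2}$. Hence $\mathbb E\langle h,h'\rangle^2=\|\Sigma\|_F^2\ge1/(\kappa^4d)$.

In Definition 1, write $v_h(z)=\langle\theta_h,\Psi(z)\rangle$ with $\theta_h\in\mathbb R^d$, and let $\Theta=\mathbb E\theta_h\theta_h^\top$. For each $h$ in the support of $\rho$, Cauchy–Schwarz gives
$$1\le\max_{z\in A}v_h(z)^2\le\theta_h^\top\Theta^+\theta_h\cdot\kappa^2\max_{z\in A}\mathbb Eh'(z)^2.$$
Taking the expectation over $h$ gives $k\le\kappa^2d$. ∎

*Parity heads.* Parities are orthonormal under the uniform measure, so $S\ge|W|$. Also $S\le|\mathcal H|=|W|$.

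For $k$, take an admissible pair whose largest second moment is $1/k'$. Draw $w_1,\dots,w_{2m+2}$ independently from $\rho$. At most $m+1$ of them lie outside the affine hull of the others over $\mathbb F_2$. So $w_1$ lies in the hull of the others with probability at least $1/2$.

Choose a code $z\in A$, as a function of $w_1$, with $|h_{w_1}(z)|\ge1$. If $w_1$ lies in that hull, some other $w_j$ has the same parity as $w_1$ on $z_0$, and so $h_{w_j}(z)^2\ge1$. By Markov's inequality and a union bound, this has probability at most $(2m+1)/k'$. Hence $k\le4m+2$. ∎
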